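\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Removing the time change: a sharp threshold for stochastic control in a heavy-tailed trap landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when control can remove subdiffusion. A diffusion in $\R^d$, $d\ge2$, is slowed down by a fixed landscape of i.i.d.\ traps whose depths have tail index $\alpha\in(0,1)$. The controller knows the landscape and chooses the covariance of the noise in a compact convex set of positive definite matrices. There is no drift. We prove that Brownian behaviour can be restored if and only if $\alpha>d/d_*$. Here $d_*$ is an effective dimension of the control set, and $d_*>d$ as soon as the set contains two non-proportional matrices. Above the threshold, the optimal values of bounded continuous path costs converge under diffusive scaling to those of a classical control problem. At and below it, the supremum of the growth exponents of the clock is $\alpha d_*/d$. In contrast, for $d\ge3$, bounded drift control and a discounted recursive cost with bounded data, the value converges to that of a forward-backward problem run on an inverse $\alpha$-stable clock.
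\end{abstract}

\medskip
\noindent\textbf{AMS Subject Classification:} 93E20, 60K37, 60H10, 35B27

\section{Introduction}

Stochastic control of subdiffusive systems is usually built on a time change. The state is an ordinary controlled diffusion in an operational time, and the operational time elapsed at calendar time $t$ is the inverse $E_t$ of a subordinator, typically an $\alpha$-stable one. The flat stretches of $E$ stand for periods spent in traps. In the stable case they reduce displacements from order $t^{1/2}$ to order $t^{\alpha/2}$.

Without control, this description can be derived from a model of the medium. In the trap model of Bouchaud \cite{Bou}, every site has a fixed random depth with tail index $\alpha$, and a particle is delayed in proportion to the depth of its site. Ben Arous and \v Cern\'y \cite{BC} proved that in dimension $d\ge2$ the rescaled particle converges to a Brownian motion run on an independent inverse $\alpha$-stable clock.

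On the control side, Nane and Ni \cite{NN} and Zhang and Chen \cite{ZC1,ZC2} studied maximum principles and dynamic programming for time-changed equations. Chen, Ye and Chen \cite{CYC}, whose paper is our starting point, consider forward-backward systems in which both the drift and the noise are controlled, with trapping in irregular media as one motivation. In all these works the law of the clock is prescribed. The formal derivation of fractional Bellman equations in \cite{KV} also redraws the waiting time at every step. In a fixed medium, however, the traps stay in place, and a controller may try to steer around them. Two earlier results bear on this possibility. Armstrong and Zeitouni \cite{AZ} showed that controlled martingales have anomalous probabilities of being at a given point. Armstrong and Smart \cite{AS} homogenized degenerate fully nonlinear elliptic equations under a condition that here would ask for $d$ moments of the depth, and used traps to show that this condition is sharp in their class. Neither result covers depths with infinite mean.

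In this paper we let the medium generate the clock, and study
\begin{equation}\label{state}
dX_t=a_{E_t}^{1/2}\,dW_{E_t},\qquad dE_t=\frac{dt}{\tau(X_t)},\qquad X_0=0,\quad E_0=0.
\end{equation}
The depth $\tau\ge1$ takes i.i.d.\ values on the unit cubes of $\R^d$, $d\ge2$, with a tail of order $u^{-\alpha}$, $0<\alpha<1$. The control $a$ takes values in a compact convex set $\A$ of positive definite matrices and may use the whole landscape. The particle is therefore a martingale whose noise cannot be switched off. The fundamental solutions of Armstrong, Sirakov and Smart \cite{ASS} assign to $\A$ an effective dimension $d_*\ge d$. For $\A=\{\lambda I\le a\le\Lambda I\}$ it equals $1+(d-1)\Lambda/\lambda$. We prove the following.
\begin{enumerate}
\item If $\alpha>d/d_*$, an explicit feedback makes $X$ converge to a nondegenerate Brownian motion, although the mean depth is infinite. If $\alpha\le d/d_*$, every control is subdiffusive (Theorem \ref{thm:threshold}).
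\item If $\alpha>d/d_*$, the optimal value of every bounded continuous functional of the diffusively rescaled pair $(X,E)$ converges in $L^1$ to the value of a classical control problem (Theorem \ref{thm:limit}).
\item If $\alpha\le d/d_*$, the supremum of the growth exponents of $E$ is $\alpha d_*/d$ (Theorem \ref{thm:index}).
\item If $d\ge3$, the tail is asymptotic to $u^{-\alpha}$, and only a bounded macroscopic drift is controlled, the stable clock is the correct model. For discounted recursive costs with bounded data, the value converges in probability to that of a time-changed forward-backward problem (Theorem \ref{thm:drift}).
\end{enumerate}

The threshold can be guessed as follows. Traps deeper than $u$ lie about $\ell=u^{\alpha/d}$ apart, and Brownian motion spends a fraction $\ell^{-d}$ of its operational time in them. By strengthening the noise in the directions tangent to spheres around a trap, the controller makes the distance to that trap behave as in dimension $d_*$. The fraction drops to $\ell^{-d_*}=u^{-\alpha d_*/d}$, which is integrable exactly when $\alpha d_*>d$. The difficulty is that traps of all depths must be avoided at once, and their demands on the control conflict on every scale. Lemma \ref{lem:avoid} resolves this conflict with an arbitrarily small loss in the exponent.

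Section 2 sets up the problem and describes the possible limits through an adjoint equation. Section 3 constructs the feedback and proves the first three results. Section 4 treats drift control, and Section 5 solves a dispersion problem.

\section{Problem formulation}

Let $\mathcal Z=U+\mathbb Z^d$, where $U$ is uniform on $[0,1)^d$. Every site $z\in\mathcal Z$ carries a depth $\tau_z$, and $\tau(x)=\tau_z$ on the cube $\square_z=z+[-\frac12,\frac12)^d$. We call $\omega=(\mathcal Z,(\tau_z))$ the landscape, and write $\PP,\EE$ for its law and expectation. The symbols $\mathbb P,\E$ refer to the noise.

\begin{Assumption}\label{A1}
(i) $d\ge2$. Given $\mathcal Z$, the depths are i.i.d.\ with a fixed law on $[1,\infty)$.

(ii) $\A$ is a nonempty compact convex set of symmetric positive definite $d\times d$ matrices.
\end{Assumption}

\begin{Assumption}\label{A2}
For some $\alpha\in(0,1)$, $cu^{-\alpha}\le\PP(\tau(0)>u)\le Cu^{-\alpha}$ for all $u\ge1$.
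\end{Assumption}

Assumption \ref{A1} is always in force, and Assumption \ref{A2} only where stated. The letters $c,C$ denote positive constants whose values may vary. We write $a:M=\tr(aM)$ and $d'=d/(d-1)$, and $B_r(z)$ is an open ball, with $B_r=B_r(0)$. We fix one matrix $a_0\in\A$.

The translations $\vartheta_x$, $x\in\R^d$, preserve $\PP$ and act ergodically. We identify a random variable $F$ with the stationary field $F(x)=F(\vartheta_x\omega)$. Thus $\EE\tau=\EE\tau(0)$. For a field $m\ge0$ we put $m(G)=\int_Gm\,dx$.

An \emph{admissible control} is a filtered probability space with a Brownian motion $W$ and a progressively measurable $\A$-valued process $a$. It may be chosen after seeing $\omega$. As in \cite{CYC}, we solve the state equation in operational time. Put
\begin{equation}\label{dual}
X^*_s=\int_0^sa_r^{1/2}\,dW_r,\qquad D_s=\int_0^s\tau(X_r^*)\,dr .
\end{equation}
Then $E=D^{-1}$ and $X_t=X^*_{E_t}$ solve \eqref{state}. The diffusive rescalings are
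\[
X^\eps_t=\eps X_{t/\eps^2},\qquad E^\eps_t=\eps^2E_{t/\eps^2}.
\]

\begin{Problem}\label{P1}
Let $\Phi$ be bounded and continuous on $C([0,T];\R^d\times\R)$. Find the limit as $\eps\to0$ of
\[
V^\eps(\omega)=\inf_a\E\,\Phi(X^\eps,E^\eps),
\]
and decide whether some control gives $X^\eps$ a nonzero limit.
\end{Problem}

Since $E^\eps$ is nondecreasing and $1$-Lipschitz, this covers the cost $\int_0^Tl(t,E^\eps_t,X^\eps_t)\,dE^\eps_t+\phi(X^\eps_T)$ for bounded continuous $l$ and $\phi$. The expected cost is continuous in the law of $X^*$, because $X^*$ spends no time on the faces of the cubes. So the infimum can be taken over a fixed countable set of laws, and $V^\eps$ is measurable.

\subsection{Preliminaries}

We first define $d_*$. Apply \cite[Theorem 3]{ASS} to the operator $M\mapsto-\min_{a\in\A}a:M$. It gives a unique $d_*>1$ for which
\[
\min_{a\in\A}a:\nabla^2u=0\quad\text{in }\R^d\setminus\{0\}
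\]
has a solution $u=h(\rho)$ with $h'(t)=-t^{1-d_*}$ and with $\rho$ positive and homogeneous of degree one. The scaling exponent of \cite{ASS} is $d_*-2$. The equation is concave, so $\rho$ is $C^2$ away from $0$ by the Evans--Krylov theorem. Set
\[
\gamma(a,x)=\langle a\nabla\rho(x),\nabla\rho(x)\rangle,\qquad N(a,x)=1+\frac{\rho(x)\,a:\nabla^2\rho(x)}{\gamma(a,x)}.
\]
Both are homogeneous of degree zero in $x$, and $c\le\gamma\le C$ because $x\cdot\nabla\rho=\rho$. For any $h$, the chain rule gives
\begin{equation}\label{chain}
a:\nabla^2h(\rho)=\gamma\,\big[h''(\rho)+(N-1)h'(\rho)/\rho\big].
\end{equation}
So $N$ plays the part of the dimension of a Bessel process.

\begin{Lemma}[Effective dimension]\label{lem:dim}
We have $\max_{a\in\A}N(a,x)=d_*$ for all $x\ne0$. Moreover $d_*\ge d$, and $d_*>d$ unless all matrices in $\A$ are proportional.
\end{Lemma}

\begin{proof}
For $h'=-t^{1-d_*}$, the right side of \eqref{chain} is $\gamma\rho^{-d_*}(d_*-N)$. This gives the first claim. Suppose that $d_*\le d$, and let $a\in\A$. Let $\rho_a$ be the largest multiple of $\langle a^{-1}x,x\rangle^{1/2}$ below $\rho$, and take $h'=-t^{1-d}$. Then $w=h(\rho)-h(\rho_a)$ satisfies $a:\nabla^2w\ge0$ and attains its maximum $0$ in $\R^d\setminus\{0\}$. The strong maximum principle gives $\rho=\rho_a$. Since $a$ was arbitrary, all matrices in $\A$ are proportional and $d_*=d$.
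\end{proof}

One family of test functions will be used throughout. For $n\ge1$ and $0<r<R$, let $\psi_{n,r,R}=h(\rho)$, where
\[
h(t)=\frac1n\int_t^\infty s^{1-n}\Big[\Big(\frac sr\wedge1\Big)^n-\Big(\frac sR\wedge1\Big)^n\Big]ds .
\]
This function is nonnegative, of class $C^{1,1}$, and supported in $\{\rho\le R\}$. Also $h'\le0$ and $|\nabla^2\psi_{n,r,R}|\le Cr^{-n}$. By \eqref{chain}, almost everywhere,
\begin{equation}\label{test}
a:\nabla^2\psi_{n,r,R}=\gamma\,\big[R^{-n}\one_{\{\rho<R\}}-r^{-n}\one_{\{\rho<r\}}+(N-n)h'(\rho)/\rho\big].
\end{equation}

We take two facts from Krylov \cite[Chapter 2]{Kry}. It\^o's formula for $X^*$ holds for $C^{1,1}$ functions. Moreover, if $\sigma_R$ is the exit time from $B_R$, then for every control, every starting point and every Borel $f\ge0$,
\begin{equation}\label{krylov}
\E\int_0^{\sigma_R}f(X_s^*)\,ds\le CR\,\|f\|_{L^d(B_R)}.
\end{equation}

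\begin{Lemma}\label{lem:occ}
For every bounded random variable $f$ and almost every landscape,
\[
\limsup_{S\to\infty}\ \sup_a\ \frac1S\,\E\int_0^S|f(X_s^*)|\,ds\le C\|f\|_{L^d(\PP)}.
\]
\end{Lemma}

\begin{proof}
Split the integral at the times $\sigma_{j\sqrt S}$. We have $\mathbb P(\sigma_{(j-1)\sqrt S}<S)\le Ce^{-cj^2}$. Using \eqref{krylov} conditionally, we bound the normalized expectation by
\[
C\sum_{j\ge1}j^2e^{-cj^2}\Big(|B_{j\sqrt S}|^{-1}\int_{B_{j\sqrt S}}|f|^d\Big)^{1/d}.
\]
The ergodic theorem and dominated convergence finish the proof.
\end{proof}

\subsection{Duality}

We describe controls by their occupation densities, as in the linear programming approach to ergodic control \cite{Sto}. An \emph{invariant pair} $(m,a)$ consists of random variables $m\ge0$ and $a\in\A$ with $\EE m<\infty$ such that, almost surely,
\begin{equation}\label{adjoint}
\int_{\R^d}m\,a:\nabla^2\psi\,dx=0\qquad\text{for all }\psi\in C_c^\infty(\R^d).
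\end{equation}
By mollification, \eqref{adjoint} extends to compactly supported $C^{1,1}$ functions. Since $\A$ is convex, invariant pairs form a convex cone in the variables $(m,ma)$.

\begin{Lemma}\label{lem:pair}
There is $C=C(d,\A)$ such that every invariant pair satisfies $\|m\|_{L^{d'}(\PP)}\le C\,\EE m$. Moreover, almost surely, for all $z$ and $0<r\le R$,
\begin{align}
\Big(r^{-d}\int_{B_r(z)}m^{d'}\Big)^{1/d'}&\le Cr^{-d}\,m(B_{2r}(z)),\label{rh}\\
m(B_R(z))&\le C(R/r)^{d_*}\,m(B_r(z)).\label{doubling}
\end{align}
\end{Lemma}

\begin{proof}
For smooth $m$ and $a$, \eqref{rh} is the reverse H\"older inequality of Fabes and Stroock \cite{FS}, whose constant depends only on $d$ and the ellipticity. In general, mollify $(m,ma)$, add $(\delta,\delta a_0)$, and pass to the limit by Fatou's lemma. Letting $r\to\infty$ in \eqref{rh} and using the ergodic theorem gives the bound in $L^{d'}(\PP)$. For \eqref{doubling}, insert $\psi_{d_*,cr,CR}(\cdot-z)$ into \eqref{adjoint}. The last term of \eqref{test} is nonnegative by Lemma \ref{lem:dim}.
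\end{proof}

We will turn inequalities around sites into inequalities between expectations. Let $w_z\ge0$ be weights attached to the sites in a translation-covariant way, and let $z_0$ be the site whose cube contains $0$. For every Borel set $G$,
\begin{equation}\label{transport}
\EE\big[w_{z_0}\,m(z_0+G)\big]=\EE\Big[m\sum_zw_z\one_{z+G}(0)\Big].
\end{equation}
Indeed, $F(x,y)=\sum_z\one_{\square_z}(x)w_z\one_{z+G}(y)m(y)$ satisfies $\EE F(0,y)=\EE F(-y,0)$, and we integrate in $y$.

A \emph{feedback} is an $\A$-valued random variable $a$ whose field is smooth, with a deterministic bound on the derivatives of each order. It defines the control $a_s=a(X_s^*)$. The next lemma is essentially the theorem of Papanicolaou and Varadhan \cite{PV}.

\begin{Lemma}\label{lem:PV}
For every feedback $a$ there is a unique $m_a$ with $\EE m_a=1$ such that $(m_a,a)$ is an invariant pair. We have $m_a>0$, and $\vartheta_{X_s^*}\omega$ is stationary and ergodic under $m_a\PP$. If $\EE[m_a\tau]<\infty$, then for almost every landscape $(X^\eps,E^\eps)$ converges in law to $(k^{1/2}W_t,et)_{t\ge0}$, where
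\[
(k,e)=\kappa_a:=\frac{(\EE[m_aa],\,1)}{\EE[m_a\tau]}.
\]
In that case the probability proportional to $\tau m_a\PP$ is invariant for $\vartheta_{X_t}\omega$.
\end{Lemma}

\begin{proof}
The existence of $m_a$ is proved in \cite{PV}. We recall how the rest follows. Let $(m,a)$ be invariant, and let $f$ be a stationary field bounded together with all its derivatives. Test \eqref{adjoint} with $f(x)\chi(x/R)$ for a cutoff $\chi$, take expectations and let $R\to\infty$. This gives $\EE[m\,a:\nabla^2f]=0$. The semigroup of $X^*$ preserves such fields, so $m\PP$ is an invariant measure. The transition densities of $X^*$ are positive. Hence a set of landscapes that the process cannot leave is translation invariant, and so trivial. Positivity, ergodicity and uniqueness follow.

By the ergodic theorem, $\langle X^*\rangle_s/s\to\EE[m_aa]$ and $D_s/s\to\EE[m_a\tau]$ almost surely. The martingale central limit theorem gives the convergence. The last claim is the usual change of invariant measure under a time change.
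\end{proof}

The \emph{effective control set} is
\begin{equation}\label{K}
\K=\big\{(\EE[ma],\EE m):\ (m,a)\text{ is an invariant pair and }\EE[m\tau]\le1\big\}.
\end{equation}
The corresponding variables $(m,ma)$ form a convex subset of $L^{d'}(\PP)$. It is bounded by Lemma \ref{lem:pair} and closed by Fatou's lemma, hence weakly compact. So $\K$ is compact and convex, and it contains $0$. A \emph{$\K$-controlled process} is a pair
\begin{equation}\label{effective}
\bar X_t=\int_0^tk_r^{1/2}\,dW_r,\qquad\bar E_t=\int_0^te_r\,dr
\end{equation}
on some filtered space, where $(k,e)$ is progressively measurable with values in $\K$.

\begin{Proposition}\label{prop:compact}
For almost every landscape the following holds. Given any sequence $\eps\to0$ and any admissible controls, which may depend on $\eps$, the laws of $(X^\eps,E^\eps)$ are tight, and every limit point is the law of a $\K$-controlled process.
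\end{Proposition}

\begin{proof}
Fix a countable dense set of test functions in $C_c^\infty(\R^d)$. Choose a countable vector lattice $\mathcal D$ over $\mathbb Q$ of bounded random variables that is dense in $L^d(\PP)$, contains $\tau\wedge j$ for all integers $j\ge1$, and is stable under convolution with these test functions and their derivatives. Fix a landscape for which Lemma \ref{lem:occ} holds for all $f\in\mathcal D$.

The processes $A^\eps=(\langle X^\eps\rangle,E^\eps)$ are uniformly Lipschitz, since $\tau\ge1$. Hence $(X^\eps,A^\eps)$ is tight. In any limit $(\bar X,A)$, the process $\bar X$ is a martingale for the joint filtration, and its bracket is the first component of $A$. By martingale representation on an extended space, it suffices to prove that $A_t-A_s\in(t-s)\K$ almost surely, for each $s<t$.

Let $\chi$ be a continuous functional of the path with values in $[0,1]$, and put
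\[
\mu_\eps(f)=\E\Big[\chi(X^\eps,A^\eps)\int_s^tf(X_r^\eps/\eps)\,dA_r^\eps\Big],\qquad f\in\mathcal D.
\]
Since $E_t^\eps\le t$, Lemma \ref{lem:occ} gives $\limsup|\mu_\eps(f)|\le Ct\|f\|_{L^d(\PP)}$. Along a subsequence we therefore have $\mu_\eps(f)\to\EE[f\,(b,m)]$ for all $f\in\mathcal D$, with some $(b,m)\in L^{d'}(\PP)$. For $f\ge0$, $\mu_\eps(f)$ lies in the closed convex cone generated by $\A\times\{1\}$. Thus $m\ge0$ and $b=ma$ for some $\A$-valued $a$.

Let $f=g*\psi$, with $g\in\mathcal D$ and $\psi$ one of the chosen test functions. It\^o's formula for $\eps^2f(X^\eps/\eps)$ shows that $\int_s^t\nabla^2f(X_r^\eps/\eps):d\langle X^\eps\rangle_r$ is $O(\eps)$ in $L^2$. Hence
\[
0=\EE[m\,a:\nabla^2f]=\EE\Big[g\int m\,a:\nabla^2\psi\,dx\Big],
\]
and $(m,a)$ is an invariant pair. Next, $\tau(X_r^\eps/\eps)\,dE_r^\eps=dr$. Taking $f=\tau\wedge j$ and letting $j\to\infty$ gives $\EE[m\tau]\le(t-s)\E\chi$, where $\chi$ is now evaluated at $(\bar X,A)$. Taking $f=1$, we conclude that
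\[
\E[\chi\,(A_t-A_s)]=(\EE[ma],\EE m)\in(t-s)\,\E[\chi]\,\K .
\]
Since $\chi$ is arbitrary and $\K$ is a countable intersection of half-spaces, the claim follows.
\end{proof}

\section{Removing the time change}

\subsection{Multiscale avoidance method}

Every deep trap will receive a zone in which the control steers away from it. Where zones overlap, the nearest trap has priority. With this rule a second trap matters only on scales comparable to its distance from the first. On much smaller scales it has no priority, and on much larger scales both traps ask for almost the same control. Write $\bar\tau(x)=\sup_{B_1(x)}\tau$.

\begin{Lemma}[Avoiding all depths at once]\label{lem:avoid}
Suppose that $\EE\tau^p<\infty$ for some $p>0$, and let $0<\beta<pd_*/d$. For all large $L$ there is a feedback $a_L$ such that
\[
\EE[m_{a_L}\bar\tau^\beta]<\infty,
\]
and $\PP(a_L\ne a_0)\to0$ as $L\to\infty$.
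\end{Lemma}

\begin{proof}
Choose $n\in(1,d_*)$ and $\eta\in(0,1)$ with $\beta<(1-\eta)^2np/d$. The condition $N(a,x)\ge n$ is a linear inequality in $a$. By Lemma \ref{lem:dim} and a partition of unity on the sphere, there is a smooth map $a^*:\R^d\setminus\{0\}\to\A$, homogeneous of degree zero, with $N(a^*(x),x)\ge n$. It satisfies
\begin{equation}\label{astar}
|a^*(x)-a^*(y)|\le C|x-y|/|x|.
\end{equation}

The zone of a site $z$ is the ball $B_{R_z}(z)$, where $R_z=\tau_z^{p/d}\one_{\{\tau_z\ge L\}}$. Put $v_L=\EE[\tau^p;\tau\ge L]$, so that $v_L\to0$. If $x$ lies in some zone, let $\pi(x)$ be the nearest site among those whose zones contain $x$, and put $\tilde a(x)=a^*(x-\pi(x))$. Ties occur only on a Lebesgue null set. Outside all zones put $\tilde a=a_0$. Define
\[
a=a_L=\tilde a*\varphi,
\]
where $\varphi$ is a smooth probability density supported in $B_1$. This is a feedback. It differs from $a_0$ at the origin only if a zone meets $B_1$, which has probability at most $Cv_L$. Write $m=m_a$.

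\smallskip
\emph{Step 1: one scale.} Let
\[
\Delta(z,r)=\Big(r^{-d}\int_{B_r(z)}|a(x)-a^*(x-z)|^d\,dx\Big)^{1/d}.
\]
We claim that there is $C_0$, independent of $K$ and $L$, such that for all large $K$ and all $z,r$,
\begin{equation}\label{onescale}
m(B_r(z))\le C_0\big(K^{-n}+\Delta(z,Kr)\big)\,m(B_{Kr}(z)).
\end{equation}
Take $z=0$, let $c_1|x|\le\rho(x)\le C_1|x|$, and put $\psi=\psi_{n,\,C_1r,\,c_1Kr/2}$. This function is supported in the closure of $B_{Kr/2}$. For the matrix $a^*(x)$, the last term of \eqref{test} is nonpositive. Hence
\[
r^n\,a:\nabla^2\psi\le CK^{-n}\one_{B_{Kr}}-c\one_{B_r}+C|a-a^*|\one_{B_{Kr/2}}.
\]
Integrate against $m$ and use \eqref{adjoint}. By H\"older's inequality and \eqref{rh}, the last term contributes at most $C\Delta(0,Kr)\,m(B_{Kr})$. This proves \eqref{onescale}.

Now fix $K$ so large that also $2C_0\le K^{\eta n}$. Then
\begin{equation}\label{gain}
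\Delta(z,K^j)\le K^{-n}\quad\Longrightarrow\quad m(B_{K^{j-1}}(z))\le K^{-(1-\eta)n}\,m(B_{K^j}(z)).
\end{equation}

\emph{Step 2: most scales give this gain.} For $\delta\in(0,1)$, a site $z$ and $j\ge1$, put $r=K^j$ and
\[
\Sigma_j(z)=r^{-d}\sum_{z'\in\mathcal Z:\ \delta r<|z'-z|\le4r}R_{z'}^d .
\]
Suppose that $R_z\ge2r$, and let $x\in B_{2r}(z)$. Then $x$ lies in the zone of $z$, so $|x-\pi(x)|\le|x-z|$ and $|\pi(x)-z|\le4r$. The points $x$ with $|\pi(x)-z|>\delta r$ lie in zones of total volume at most $Cr^d\Sigma_j(z)$. At the other points, \eqref{astar} gives $|\tilde a(x)-a^*(x-z)|\le C\delta r/|x-z|$. Convolution with $\varphi$ changes $a^*(x-z)$ by at most $C/|x-z|$. The function $1/|x|$ is locally integrable because $d\ge2$, and $|a-a^*|^d\le C|a-a^*|$. Therefore
\begin{equation}\label{Delta}
\Delta(z,K^j)^d\le C_2\big(\delta+K^{-j}+\Sigma_j(z)\big)\qquad\text{if }R_z\ge2K^j,
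\end{equation}
with $C_2$ independent of $\delta$, $j$ and $L$.

Fix $\delta$ with $3C_2\delta\le K^{-nd}$. Then fix integers $j_0,q$ with $K^{j_0}\ge\max(1/\delta,1+\sqrt d)$ and $\delta K^q\ge4$. None of these choices depends on $L$. Call the scale $j$ \emph{bad} for $z$ if $\Sigma_j(z)>\delta$. By \eqref{Delta}, the hypothesis of \eqref{gain} holds whenever $j>j_0$ is not bad and $R_z\ge2K^j$.

Condition on $\mathcal Z$. By Markov's inequality, a scale is bad with probability at most $Cv_L/\delta$. Distinct scales in one residue class modulo $q$ involve disjoint sets of sites, so they are independent. Call $z$ \emph{$J$-exceptional} if more than $\eta J$ of the scales $1,\dots,J$ are bad. In that case some residue class contains more than $\eta J/q$ bad scales. A union bound over subsets of $\{1,\dots,J\}$ shows that, for all sufficiently large $L$,
\begin{equation}\label{exceptional}
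\PP(z\text{ is $J$-exceptional}\mid\mathcal Z)\le2^J(Cv_L/\delta)^{\eta J/q}\le K^{-ndJ}\qquad\text{for every }J\ge1.
\end{equation}

\emph{Step 3: averaging over the landscape.} Fix such an $L$. Let $J>j_0$ be so large that $2K^J\ge L^{p/d}$. If $R_z\ge2K^J$ and $z$ is not $J$-exceptional, then \eqref{gain} applies on at least $(1-\eta)J-j_0$ of the scales $j_0<j\le J$. On the other scales we use only that $m(B_r(z))$ increases with $r$. This gives
\begin{equation}\label{iterate}
m(B_{K^{j_0}}(z))\le CK^{-(1-\eta)^2nJ}\,m(B_{K^J}(z)).
\end{equation}
If $\bar\tau(0)^{p/d}\ge2K^J$, then $B_{K^{j_0}}$ contains a site with $R_z\ge2K^J$. Let $F_J$ be the event that $B_{K^{j_0}}$ contains a $J$-exceptional site, and let $\mathcal N_J$ be the number of sites in $B_{K^J}$ with $R_z\ge2K^J$. From \eqref{transport} and \eqref{iterate},
\[
\EE\big[m;\ \bar\tau^{p/d}\ge2K^J\big]\le\EE[m;F_J]+CK^{-(1-\eta)^2nJ}\,\EE[m\mathcal N_J].
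\]
By Lemma \ref{lem:pair} and \eqref{exceptional}, the first term is at most $C\PP(F_J)^{1/d}\le CK^{-nJ}$. Given $\mathcal Z$, the variable $\mathcal N_J$ is binomial with mean at most $Cv_L$, again by Markov's inequality. Hence $\EE[m\mathcal N_J]\le C\|\mathcal N_J\|_{L^d(\PP)}\le C$. We have proved that
\[
\EE[m;\bar\tau>u]\le Cu^{-(1-\eta)^2np/d},
\]
and the exponent exceeds $\beta$.
\end{proof}

The next lemma shows that feedbacks generate all of $\K$. Its smoothing step is a standard device for Fokker--Planck equations; see \cite{Fig}.

\begin{Lemma}\label{lem:dense}
Suppose that $\EE\tau=\infty$ and that $\EE\tau^p<\infty$ for some $p>d/d_*$. Then the points $\kappa_a$, for feedbacks $a$ with $\EE[m_a\tau]<\infty$, are dense in $\K$.
\end{Lemma}

\begin{proof}
Take $a_L$ from Lemma \ref{lem:avoid} with $\beta=1$. Put $m_L=m_{a_L}$ and $t_L=\EE[m_L\tau]<\infty$. The $m_L$ are bounded in $L^{d'}(\PP)$, and $a_L\to a_0$ in $L^d(\PP)$. So every weak limit point of $m_L$ forms an invariant pair with $a_0$, and equals $1$ by Lemma \ref{lem:PV}. Thus $\liminf t_L\ge\EE[\tau\wedge j]$ for all $j$, and $t_L\to\infty$.

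Let $(m,a)$ represent a point of $\K$. Add $(1-\EE[m\tau])\,t_L^{-1}(m_L,m_La_L)$ to $(m,ma)$. This moves the point by $O(1/t_L)$, so we may assume that $\EE[m\tau]=1$.

For $0<\delta\le1$, let $\varphi_\delta$ be the probability density proportional to $\exp(-\sqrt{1+|x/\delta|^2})$. Put
\[
m_\delta=m*\varphi_\delta>0,\qquad a_\delta=\frac{(ma)*\varphi_\delta}{m_\delta}.
\]
Every derivative of $\varphi_\delta$ is bounded by a multiple of $\varphi_\delta$, so $a_\delta$ is a feedback. The pair $(m_\delta,a_\delta)$ is invariant, and Lemma \ref{lem:PV} gives $\kappa_{a_\delta}=(\EE[ma],\EE m)/\EE[m_\delta\tau]$. It remains to show that $\EE[m_\delta\tau]\to1$. By \eqref{doubling},
\[
m_\delta(\square_z)\le C\,m(\square_z)\int\varphi_\delta(y)(1+|y|)^{d_*}dy\le C\,m(\square_z).
\]
Then \eqref{transport} gives $\EE[m_\delta\tau;\tau>j]\le C\,\EE[m\tau;\tau>j]$, uniformly in $\delta$. Since $m_\delta\to m$ in $L^1(\PP)$, the claim follows.
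\end{proof}

\subsection{Main results}

\begin{Theorem}[Sharp threshold]\label{thm:threshold}
Let Assumption \ref{A1} hold.

(i) Suppose that $\EE\tau^p<\infty$ for some $p>d/d_*$. Then there is a feedback $a$ under which, for almost every landscape, $X^\eps$ converges in law to a Brownian motion with deterministic positive definite covariance. The probability $\PP(a\ne a_0)$ can be made arbitrarily small.

(ii) Suppose that $\int_1^\infty\PP(\tau>u)^{d_*/d}\,du=\infty$. Then $\K=\{0\}$ and, for almost every landscape,
\[
\lim_{t\to\infty}\frac1t\sup_a\E|X_t|^2=0,
\]
where the supremum is over all admissible controls.

In particular, under Assumption \ref{A2}, Brownian behaviour can be restored if and only if $\alpha>d/d_*$.
\end{Theorem}

\begin{proof}
Part (i) follows from Lemma \ref{lem:avoid} with $\beta=1$ and Lemma \ref{lem:PV}.

For (ii), let $(m,a)$ be an invariant pair with $\EE m=1$. Put $\ell=K\,\PP(\tau>u)^{-1/d}$ with $K$ large. The event $F$ that $B_\ell$ contains no site deeper than $u$ has probability at most $e^{-cK^d}$. By Lemma \ref{lem:pair}, we can fix $K$ independently of $u$ so that $\EE[m;F]\le\frac12$. By \eqref{doubling}, $m(B_\ell(z))\le C\ell^{d_*}m(\square_z)$. Apply \eqref{transport} with $w_z=\one_{\{\tau_z>u\}}$ to get
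\[
\frac12\le\EE\big[m\,\#\{z\in\mathcal Z\cap B_\ell:\tau_z>u\}\big]\le C\ell^{d_*}\,\EE[m;\tau>u].
\]
Thus $\EE[m;\tau>u]\ge c\,\PP(\tau>u)^{d_*/d}$, and integration in $u$ gives $\EE[m\tau]=\infty$. So $\K=\{0\}$. Proposition \ref{prop:compact} and the bound $E_1^\eps\le1$ now give $\sup_a\E E^\eps_1\to0$. Finally, $\E|X_t|^2\le C\,\E E_t$.

Under Assumption \ref{A2}, part (i) applies if $\alpha>d/d_*$, and part (ii) applies otherwise.
\end{proof}

For general laws, Theorem \ref{thm:threshold} identifies $d/d_*$ as the critical moment. It does not decide the borderline laws that satisfy neither hypothesis. In case (ii), Proposition \ref{prop:compact} gives $V^\eps\to\Phi(0,0)$ almost surely. We now solve Problem \ref{P1} in the other case.

\begin{Theorem}[The limit problem is classical]\label{thm:limit}
Let Assumption \ref{A1} hold, with $\EE\tau=\infty$ and $\EE\tau^p<\infty$ for some $p>d/d_*$. For every bounded continuous $\Phi$,
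\[
V^\eps\longrightarrow\bar V:=\inf\E\,\Phi(\bar X,\bar E)\qquad\text{in }L^1(\PP),
\]
where the infimum is over the $\K$-controlled processes \eqref{effective}. The set $\K$ contains $0$ and a point $(k,e)$ with $k$ positive definite.
\end{Theorem}

\begin{proof}
The point $\kappa_a$ of the feedback in Theorem \ref{thm:threshold}(i) gives the last claim. By Proposition \ref{prop:compact}, $\liminf V^\eps\ge\bar V$ almost surely. Since $V^\eps$ is bounded, it remains to prove that $\limsup\EE V^\eps\le\bar V$.

Take a $\K$-controlled process and a fine grid $t_j=jT/J$. On each grid interval replace $(k,e)$ by its average over the previous interval, using $0$ on the first one. By Lemma \ref{lem:dense}, we can round these averages to a finite set $\{\kappa_{a^1},\dots,\kappa_{a^M}\}$. The resulting control is arbitrarily close to $(k,e)$ in $L^2(dt\,d\mathbb P)$, so the cost changes arbitrarily little.

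Let $I_j$ be the index used on $[t_j,t_{j+1}]$, and let $\xi_j$ be the path of increments of $(\bar X,\bar E)$ on that interval. Given $I_0,\xi_0,\dots,I_j$, the path $\xi_j$ has the limit law $G_{I_j}$ that Lemma \ref{lem:PV} assigns to $a^{I_j}$. The law of the process is therefore determined by the conditional laws $q_j$ of $I_j$ given $(I_i,\xi_i)_{i<j}$. Approximate each $q_j$ in $L^1$ by a continuous kernel. This changes the law arbitrarily little in total variation, so we may assume that the $q_j$ are continuous.

In the landscape, proceed as follows. At time $t_j/\eps^2$, draw $I_j$ from $q_j$, evaluated at the earlier indices and the observed increments of $(X^\eps,E^\eps)$. Then use the feedback $a^{I_j}$ until time $t_{j+1}/\eps^2$. Let $\omega_j^\eps$ be the landscape seen from the particle at time $t_j/\eps^2$.

We claim that the laws of $\omega_j^\eps$, averaged over $\omega$, are absolutely continuous with respect to $\PP$, uniformly in $\eps$. This is clear for $j=0$. If $\nu$ is the law at step $j$, the law at step $j+1$ is at most $\sum_i\nu P^i$, where $P^i$ is the transition kernel of the landscape under $a^i$ over one step. By Lemma \ref{lem:PV}, $P^i$ preserves a probability $\nu_i$ equivalent to $\PP$. By induction, for every $\delta>0$ we have $\nu\le C_\delta\nu_i+\nu'$, where $\nu'$ has mass at most $\delta$ and $C_\delta$ does not depend on $\eps$. Then $\nu P^i\le C_\delta\nu_i+\nu'P^i$, which proves the claim.

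By Lemma \ref{lem:PV}, the bounded Lipschitz distance between $G_i$ and the law of one rescaled step under $a^i$ tends to zero for almost every landscape. By the claim, it tends to zero in probability when evaluated at $\omega_j^\eps$. Induction on $j$, with the continuity of $q_j$, shows that the averaged law of the indices and increments converges to the prescribed law. Hence the averaged costs converge, and $\limsup\EE V^\eps\le\bar V$.
\end{proof}

For a terminal cost, the Bellman equation of the limit problem is $\partial_tu=\frac12\min_{(k,e)\in\K}k:\nabla^2u$. It contains no fractional derivative. Since $0\in\K$, the traps survive as an option to pause the motion.

\begin{Theorem}[Optimal index below the threshold]\label{thm:index}
Let Assumptions \ref{A1} and \ref{A2} hold with $\alpha\le d/d_*$, and put $\beta_*=\alpha d_*/d$.

(i) For almost every landscape and every admissible control, $\limsup_{t\to\infty}\log E_t/\log t\le\beta_*$ almost surely.

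(ii) For every $0<\beta<\beta_*$ there is a feedback under which, for almost every landscape, $\liminf_{t\to\infty}E_t/t^\beta>0$ almost surely.
\end{Theorem}

\begin{proof}
(i) For a large integer $j$, let $S=2^j$, $\ell=(S/j^4)^{1/d_*}$ and $u=(\ell/j)^{d/\alpha}$. Tile $\R^d$ by cubes of side $\ell$. A given tile contains no site deeper than $u$ with probability at most $e^{-cj^d}$, and at most $C2^{jd}$ tiles meet $B_S$. Since $d\ge2$, the Borel--Cantelli lemma shows that, for almost every landscape and all large $j$, each of these tiles contains such a site.

Choose one in each tile, and let $\Psi$ be the sum of $\psi_{d_*,r_0,C\ell}(\cdot-z)$ over the chosen sites. Here $r_0$ is such that $\{\rho<r_0\}\subset B_{1/2}$, and $C$ is such that $\{\rho(\cdot-z)<C\ell\}$ contains the tile of $z$. The supports have bounded overlap and $d_*\ge2$, so $0\le\Psi\le\Theta:=Cj$. By \eqref{test}, for every $a\in\A$,
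\[
\tfrac12a:\nabla^2\Psi\ge c\ell^{-d_*}\one_{B_S}-C\one_{\{\tau>u\}}.
\]
The function $G=1-\Psi/(2\Theta)$ takes values in $[\frac12,1]$, and
\[
G(X_s^*)\exp\Big(-\int_0^s\frac{a_r:\nabla^2G(X_r^*)}{2G(X_r^*)}\,dr\Big)
\]
is a positive local martingale. With $I=\int_0^S\one_{\{\tau>u\}}(X_r^*)\,dr$, it follows that
\[
\E\exp\Big\{\frac1{2\Theta}\Big(c\ell^{-d_*}\int_0^S\one_{B_S}(X_r^*)\,dr-2CI\Big)\Big\}\le2.
\]
So the expression in braces exceeds $j$ with probability at most $2e^{-j}$. Also, $X^*$ leaves $B_S$ before time $S$ with probability at most $C/S$. By the Borel--Cantelli lemma, almost surely $2CI\ge cj^4-2\Theta j$ for all large $j$. Thus $I\ge1$, and $D_S\ge u=S^{1/\beta_*+o(1)}$. Since $D$ is increasing with inverse $E$, (i) follows.

(ii) Apply Lemma \ref{lem:avoid} with $p<\alpha$ close to $\alpha$, and start the landscape from $m_a\PP$. The variables $M_j=\sup_{j\le s\le j+1}\tau(X_s^*)$ form a stationary sequence. After hitting the closure of $\{\tau>u\}$, the process $X^*$ stays in $\{\bar\tau>u\}$ for a fixed time $c\le1$ with conditional probability at least $\frac12$. By stationarity, the mean time spent in $\{\bar\tau>u\}$ during $[0,2]$ is $2\EE[m_a;\bar\tau>u]$. Hence $M_0>u$ has probability at most $C\,\EE[m_a;\bar\tau>u]$, and $M_0^\beta$ is integrable. Since $\beta<1$, the ergodic theorem gives
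\[
D_J^\beta\le\sum_{j<J}M_j^\beta=O(J)\qquad\text{almost surely}.
\]
As $m_a>0$, this holds for almost every landscape and proves (ii).
\end{proof}

By Lemma \ref{lem:dim}, $\beta_*>\alpha$ whenever $\A$ contains two non-proportional matrices. For such control sets, an inverse $\alpha$-stable clock therefore misses attainable time scales for every $\alpha\in(0,1)$.

\section{Drift control under recursive utility}

We now fix the covariance and control a drift on the macroscopic scale. Consider the system
\begin{equation}\label{fb}
\begin{cases}
dX_t=f(t,E_t,X_t,v_t)\,dE_t+dW^v_{E_t},\qquad X_0=0,\\
-dY_t=g(t,E_t,X_t,Y_t,Z_t,v_t)\,dE_t-Z_t\cdot dW^v_{E_t}-dM_t,\qquad Y_T=\phi(X_T),
\end{cases}
\end{equation}
where $W^v$ is a Brownian motion and $M$ is a martingale orthogonal to $W^v_E$. This is a system of the type studied in \cite{CYC}, with unit diffusion coefficient and no forward jumps.

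\begin{Assumption}\label{A3}
(i) $d\ge3$, and $u^\alpha\PP(\tau>u)\to1$ as $u\to\infty$, for some $\alpha\in(0,1)$.

(ii) The controls take values in a compact metric space. The functions $f(t,e,x,v)$, $g(t,e,x,y,w,v)$ and $\phi(x)$ are continuous, and $g,\phi$ are real-valued. The functions $f$, $\phi$ and $g(t,e,x,0,0,v)$ are bounded.

(iii) $g$ is uniformly Lipschitz in $(y,w)$, and $g+\mu y$ is nonincreasing in $y$ for some discount rate $\mu>0$.
\end{Assumption}

We use the weak formulation in operational time, in which the state is a Brownian motion $W$ under a reference measure. There are two models for the clock.
\begin{itemize}
\item In the \emph{landscape model}, the clock is $D_s^\eps=\eps^{2/\alpha-2}\int_0^s\tau(W_r/\eps)\,dr$. The filtration is generated by $W$ and the whole landscape.
\item In the \emph{stable model}, $D$ is independent of $W$ and is a subordinator with $\E e^{-\lambda D_s}=e^{-c_*s\lambda^\alpha}$. The filtration is the natural one of $(W,D)$, so the future of the clock is unknown.
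\end{itemize}
In either model let $\zeta=E_T$ be the time at which the clock passes $T$. For a progressively measurable control $v$ and $S<\infty$, let $Y^S$ solve
\begin{equation}\label{bsde}
-dY_s=\big[g(D_s,s,W_s,Y_s,Z_s,v_s)+f(D_s,s,W_s,v_s)\cdot Z_s\big]ds-Z_s\cdot dW_s-dM_s
\end{equation}
on $[0,\zeta\wedge S]$, with terminal value $\phi(W_{\zeta\wedge S})$; see \cite{EPQ} for well-posedness. Girsanov's theorem and the substitution $s=E_t$ turn \eqref{bsde} into \eqref{fb}. In the landscape model $M=0$. In the stable model $M$ is an integral against the compensated jumps of $D$.

As in Briand and Hu \cite{BH}, linearizing the generator and removing its $Z$-term by Girsanov's theorem gives
\begin{equation}\label{truncate}
|Y^S|\le C,\qquad|Y_0^{S'}-Y_0^S|\le Ce^{-\mu S}\quad\text{for }S'\ge S,
\end{equation}
uniformly in the control and the clock. The cost of $v$ is $\lim_{S\to\infty}Y_0^S$. Let $J^\eps(\omega)$ and $J$ be its infima in the two models.

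\begin{Theorem}[The stable clock is correct for drift control]\label{thm:drift}
Let Assumptions \ref{A1}(i) and \ref{A3} hold. There is $c_*=c_*(d,\alpha)>0$ such that $J^\eps\to J$ in $\PP$-probability.
\end{Theorem}

\begin{proof}
Here $\E$ also averages over the landscape. By \eqref{truncate}, we may fix $S$. By comparison and measurable selection, the value in either model is then the initial value of the equation \eqref{bsde} with generator $H=\min_v(g+f\cdot w)$. This generator is continuous and uniformly Lipschitz in $(y,w)$.

\emph{Step 1: the clock.} This step is a continuum version of the known limit theorem for trap models \cite{BC,Mou}. We have $D_s^\eps=\eps^{2/\alpha}\sum_z\tau_zl_z$, where $l_z$ is the time spent in $\square_z$ by a Brownian motion up to time $n=s/\eps^2$. The sum $\sum_zl_z^\alpha$ is subadditive in the time interval, and the motion modulo $\mathcal Z$ is stationary and ergodic. Kingman's theorem gives $n^{-1}\sum_zl_z^\alpha\to\bar c$ in $L^1$. Since $d\ge3$, $\E\sum_zl_z^2\le Cn$. H\"older's inequality
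\[
n\le\Big(\E\sum_zl_z^\alpha\Big)^{1/(2-\alpha)}\Big(\E\sum_zl_z^2\Big)^{(1-\alpha)/(2-\alpha)}
\]
shows that $\bar c>0$. Put $c_*=\Gamma(1-\alpha)\bar c$.

Let primes refer to a second, independent Brownian motion in the same landscape. We have
\[
\E\sum_zl_zl_z'\le C\int_0^n\!\!\int_0^n(1+r+r')^{-d/2}\,dr\,dr'\le C\sqrt n,
\]
and the mean number of visited cubes is at most $Cn$. By H\"older's inequality,
\[
\E\sum_z\big[l_z^\alpha+(l_z')^\alpha-(l_z+l_z')^\alpha\big]\le\E\sum_z(l_zl_z')^{\alpha/2}\le Cn^{1-\alpha/4}.
\]
Moreover $-\log\EE e^{-y\tau}\sim\Gamma(1-\alpha)y^\alpha$ as $y\to0$, and $\eps^{2/\alpha}l_z\le s\eps^{2/\alpha-2}\to0$. Therefore, after averaging over the depths only, $e^{-\lambda D_s^\eps}$ and $e^{-\lambda(D_s^\eps+{D'}_s^\eps)}$ converge in probability to $e^{-c_*s\lambda^\alpha}$ and $e^{-2c_*s\lambda^\alpha}$. Expanding the square then gives
\[
\E\big[e^{i\theta\cdot W_s-\lambda D_s^\eps}\mid\omega\big]\longrightarrow e^{-s(|\theta|^2/2+c_*\lambda^\alpha)}\qquad\text{in }L^2(\PP).
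\]
At any fixed time $r$, the landscape seen from $W_r/\eps$ has law $\PP$. So the same convergence holds for the increments over $[r,r+s]$, conditionally on $\omega$ and the past of $W$.

In particular, $(W,D^\eps)$ converges to $(W,D)$ in finite-dimensional distributions. Fix a sequence $\eps\to0$. By Skorokhod's theorem we can put all models on one space, each with its own filtration, so that almost surely $W^\eps\to W$ locally uniformly and $D^\eps\to D$ at rational times. The latter convergence extends to all continuity points of $D$. Since $D$ is strictly increasing, $\zeta^\eps\to\zeta$.

\emph{Step 2: martingale integrands.} Let $\xi^\eps$ and $\xi$ be square integrable and measurable at time $S$ in their models, with $\xi^\eps\to\xi$ in $L^{3/2}$. Let $L^\eps,L$ be the martingales that they close, and $Z^\eps,Z$ their Brownian integrands. We claim that
\begin{equation}\label{stability}
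L_s^\eps\to L_s\ \text{ in }L^{3/2}\text{ for each }s,\qquad\E\int_0^S|Z_s^\eps-Z_s|\,ds\to0.
\end{equation}
The variables $\xi=\exp(i\int_0^S\theta\cdot dW-\int_0^S\lambda\,dD)$, with step functions $\theta$ and $\lambda\ge0$, span a dense subspace of $L^{3/2}$. By the inequalities of Doob and Burkholder--Davis--Gundy, it suffices to treat such a $\xi$, with $\xi^\eps$ the same expression in $(W^\eps,D^\eps)$. The first convergence then follows from Step 1 by successive conditioning, and $Z_s=i\theta_sL_s$.

On an interval $[s,s+h]$ where $\theta$ and $\lambda$ are constant, the same inequalities give
\[
\E\int_s^{s+h}|Z_r^\eps-i\theta L_s^\eps|\,dr\le C\sqrt h\,\big\|L_{s+h}^\eps-L_s^\eps-iL_s^\eps\,\theta\cdot(W_{s+h}^\eps-W_s^\eps)\big\|_{L^{3/2}}.
\]
As $\eps\to0$, the norm converges to its analogue in the stable model. There the variable inside is bounded by $C\big(h+|W_{s+h}-W_s|^2+(D_{s+h}-D_s)\wedge1\big)$. Since $\E[D_h\wedge1]\le Ch$, its norm is $O(h^{2/3})$. Summing over a partition into $O(1/h)$ such intervals gives an error $O(h^{1/6})$. Since $L$ is continuous in $L^1$, letting $h\to0$ proves \eqref{stability}.

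\emph{Step 3: the backward equation.} We pass to the limit along the Picard iteration, as in \cite{BDM}. Start from $Y=Z=0$ in each model. The next iterate is obtained from the martingale closed by
\[
\xi=\phi(W_{\zeta\wedge S})+\int_0^S\one_{\{s<\zeta\}}H(D_s,s,W_s,Y_s,Z_s)\,ds
\]
by subtracting the running integral. Suppose that the current iterates converge in $L^1(ds\,d\mathbb P)$ as $\eps\to0$. Then the integrands above converge in measure. They are bounded in $L^2$, so they converge in $L^{3/2}$, and $\xi^\eps\to\xi$ in $L^{3/2}$. By \eqref{stability}, the next iterates converge in $L^1(ds\,d\mathbb P)$, and their initial values converge in $L^1$. The iteration converges at a rate that depends only on $S$ and the constants in Assumption \ref{A3}. Hence the initial values of the solutions converge in $L^1$. The limit is deterministic, and the theorem follows.
\end{proof}

\section{Application to a dispersion problem}

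Suppose that the controller may choose any covariance with eigenvalues in $[\lambda,\Lambda]$, where $0<\lambda\le\Lambda$.

\begin{Problem}
Find the largest mean square displacement $\mathcal M(t)=\sup_a\E|X_t|^2$ as $t\to\infty$, subject to \eqref{state} with $\A=\{\lambda I\le a\le\Lambda I\}$.
\end{Problem}

For $\rho(x)=|x|$ we have $N(a,x)=|x|^2\tr a/\langle ax,x\rangle$. Its maximum over $\A$ does not depend on $x$ and is attained at
\[
a^*(x)=\Lambda I-(\Lambda-\lambda)\frac{x\otimes x}{|x|^2}.
\]
Hence $d_*=1+(d-1)\Lambda/\lambda$. Near a deep trap, the feedback of Lemma \ref{lem:avoid} can thus use the least noise in the radial direction and the most in all other directions.

\begin{Proposition}
Under Assumptions \ref{A1} and \ref{A2}, $\mathcal M(t)/t$ converges in $L^1(\PP)$ to $\max_{(k,e)\in\K}\tr k$. This limit is positive if and only if
\[
\frac\Lambda\lambda>\frac{d-\alpha}{\alpha(d-1)}.
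\]
\end{Proposition}

\begin{proof}
The inequality is equivalent to $\alpha>d/d_*$. If it fails, apply Theorem \ref{thm:threshold}(ii) and the bound $\mathcal M(t)\le Ct$. If it holds, apply Theorem \ref{thm:limit} with $T=1$ and $\Phi=-(|X_1|^2\wedge j)$. The fourth moments of $X_1^\eps$ and $\bar X_1$ are uniformly bounded, so we may let $j\to\infty$. In the limit problem, $\E|\bar X_1|^2=\E\int_0^1\tr k_r\,dr$, whose maximum is $\max_\K\tr k>0$.
\end{proof}

For example, let $d=3$ and $\alpha=\frac12$. The ratio $\Lambda/\lambda=2$ raises the optimal index of the clock from $\frac12$ to $\frac56$, and every ratio above $\frac52$ restores normal diffusion.

\end{document}
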